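# The Optimal Power-Delay Tradeoff of Idealized CSMA Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrier Sense Multiple Access (CSMA) can remain throughput optimal when links are allowed to sleep. We determine, asymptotically, how much energy this requires for a given delay. The network consists of cells with an arbitrary fixed conflict graph, $n$ links per cell, Poisson traffic at load $1-\epsilon$, and idealized collision-free sensing. A radio pays one unit per unit of awake time and $\kappa>0$ per wake-up. Let $\epsilon$ be small, let the mean delay target satisfy $D\ge \epsilon^{-1}\ln^4(1/\epsilon)$, and put $\Lambda=\ln\min\{1/\epsilon,\,1+n/D\}$. For exponential holding times, the least energy per packet is
$$\Lambda+2\sqrt{\kappa\Lambda}+O(\ln\ln(1/\epsilon)).$$
For holding times $S$ that are bounded above and below and announced in the header, the leading term becomes $\mathbb E[\min(S,\kappa)]\,\Lambda$. The lower bounds allow clocks, identifiers, piggybacked messages, control frames of a fixed length distribution, and free feedback to awake links. The matching scheme exchanges no scheduling messages, although in general it uses a common clock and a precomputed schedule of cells. In this model, bounded energy per packet and delay sublinear in $n$ are therefore incompatible at loads close enough to capacity.

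## I. Introduction

A scheduling scheme is throughput optimal if it can carry every traffic vector in the interior of the capacity region. Max-weight scheduling has this property [1]. Jiang and Walrand showed that CSMA with suitably tuned back-off timers has it too [2], and Shah, Shin and Tetali obtained it with collisions and without message passing [3]. In these CSMA schemes, a waiting link keeps listening to the medium.

Battery-powered networks instead rely on turning radios off [4]. Maatouk, Assaad and Ephremides [5] joined the two approaches. They added sleep timers to adaptive CSMA and showed that a link of rate $\lambda$ can be given any awake fraction between $\lambda$ and $1$. They interpreted the excess over $\lambda$ as a power-delay tradeoff parameter and supported this by simulation. Their analysis neither bounds the delay nor charges for wake-ups. It therefore leaves open what the tradeoff is, and how well any protocol can do.

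Other work on the energy of channel access concerns different regimes. Bergman and Sidi compared specific collision resolution protocols [6], and Bedewy et al. optimized sleep periods for information freshness [7]. On the slotted collision channel, a constant fraction of capacity is achievable with very few channel accesses per packet [8], [9]. Cecchi et al. [10] analyzed the many-links model used here, with back-off rates of order $1/n$ and no sleep. The energy-delay law of Berry and Gallager [11] concerns transmit power. To our knowledge, the optimal sensing energy near capacity has not been determined.

Our first contribution is a lower bound for every collision-free protocol in the model of Section II, on every fixed conflict graph of cells. Our second is a scheme that attains the bound, up to the errors stated in Theorems 1 and 2. For exponential holding times they reveal a threshold, at an energy per packet of about $\ln(1/\epsilon)+2\sqrt{\kappa\ln(1/\epsilon)}$. Above it, the delay can be independent of $n$. Below it, the delay grows linearly in $n$, and each additional unit of energy divides the delay by roughly $e$.

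The lower bound rests on a simple observation. When delays are short, the channel history says little about which links hold packets. The number of links that are both awake and backlogged is then at least as likely to be small as a Poisson variable of about the same mean. Keeping the medium busy with probability $1-\epsilon$ therefore takes about $\ln(1/\epsilon)$ listeners.

Several ingredients are classical. Revealing extra information to preserve independence is in the spirit of Molle's genie [12]. The logarithm is a coupon-collector effect, as in Yao's hashing bound [13]. Our scheme uses a queue with impatient customers [14], ordering by timers [15], and the overhearing avoidance of [4]. Its analysis uses Kingman's bound [16].

Section II presents the scheme and the model. Section III states the results and proves the lower bound. Section IV discusses implementation, and Section V concludes. The upper bound is proved in the Appendix.

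## II. System Model and Proposed Algorithm

### A. Proposed Scheme

The network has $K$ *cells*, which are the vertices of a graph $G$. We write $N[v]$ for cell $v$ together with its neighbors. Each cell contains $n$ links, and two links conflict if their cells are equal or adjacent. Packets arrive at the links of cell $v$ as independent Poisson processes of rate $\lambda_v/n$. The mean holding time of a packet is $1$. As in [5], only transmitters are charged for energy.

The capacity region is the convex hull of the indicator vectors of the independent sets of $G$. We fix a point $\gamma$ of its boundary with positive entries, and set
$$\lambda=(1-\epsilon)\gamma .$$
By Carathéodory's theorem, $\gamma=\sum_j\pi_jx^j$ for at most $K+1$ independent sets $x^j$, with positive weights $\pi_j$ that sum to one.

The scheme has parameters $F,\tau,\eta,\Delta,h$, assigned in Section IV-A, and four rules.

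- **Phases.** Each cycle of length $F$ is split into phases of lengths $\pi_jF$. The cells of $x^j$ are *open* during phase $j$, except in its last $\tau$ time units.
- **Tickets.** Packets are *ordinary* unless reserved by the next rule. While its cell is open, each waiting ordinary packet issues *tickets* at Poisson rate $\eta$. A ticket is live for $\tau$ time units, or until its packet starts transmission. A link listens while it has a live ticket. When the medium is idle, the packet with the oldest live ticket in the cell is sent.
- **Reserves.** Time is also cut into *duty periods* of length $\Delta$, assigned cyclically to the links of each cell. The packets that a link receives in the $hn/\lambda_v$ time units before one of its duty periods form the *reserve* of that period. The link stays awake throughout the period. It sends a reserve packet whenever its cell is open, the medium is idle, and the cell has no live ticket. Unused reserve packets become ordinary when the period ends. This rule is omitted if $h=0$.
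- **Dozing.** If durations are announced, a ticket holder that is not on duty sleeps through any packet longer than $\kappa$ whose start it hears.

A link that is not transmitting sleeps whenever these rules do not require it to listen.

### B. System Model

Holding times are i.i.d. copies of a variable $S$ of mean $1$, drawn when transmissions start. We treat two cases.

- **(M) Memoryless.** $S$ is exponential, as in [5], and is observed only when the transmission ends.
- **(A) Announced.** $S$ has any law on an interval $[s_0,s_1]\subset(0,\infty)$ and is announced when the transmission starts. This includes packets of constant length. We put $\mu=\mathbb E[\min(S,\kappa)]$.

A *protocol* is any collection of decision rules with the following properties.

1. Links begin asleep with empty queues. Awake periods are closed intervals, possibly single instants, and each costs $\kappa$ plus its length. A transmitting link is awake. Bounded time intervals contain finitely many wake-ups and transmissions.
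2. A *frame* is either a data packet or a control frame, such as a request or a dummy packet. Control frames have i.i.d. durations with a fixed law on $(0,\infty)$. A frame may carry any information that its sender has when it starts. Frames are not interrupted.
3. A link of cell $v$ may start a frame only when no frame is in progress in $N[v]$. At a given instant, frame ends are processed first. Attempts are then processed one at a time, in the order of priority numbers chosen by the links, with ties broken by index. This represents arbitrarily short back-off timers.
4. The *record* lists the starts, ends, senders and contents of all frames in the network. A link's decisions may depend on the time, its identity, a random seed independent of the traffic, its own arrivals so far, and the record up to the last instant at which it was awake.

Thus an awake link learns everything that has been sent anywhere, which subsumes any feedback from access points. A sleeping link learns only of its own arrivals.

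The *long-run mean* of a process $Z$ is $\limsup_T T^{-1}\int_0^T\mathbb EZ(t)\,dt$. The *rate* of a cumulative quantity $Z$ is $\limsup_T \mathbb EZ(T)/T$. A protocol *achieves* $(J,D)$ if, in every cell $v$, energy is spent at rate at most $\lambda_vJ$ and the number of packets present has long-run mean at most $\lambda_vD$. So $J$ is the energy per packet, and $D$ is the mean delay in the sense of Little's law.

Throughout,
$$L=\ln(1/\epsilon),\qquad \Lambda=\ln\min\{1/\epsilon,\;1+n/D\}.$$
Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $G$, $\gamma$, $\kappa$ and the laws of the frame durations.

## III. Power-Delay Analysis

### A. The Optimal Tradeoff

**Theorem 1.** *Let $n\ge1$, $0<\epsilon<1$ and $D\ge1$. Every protocol of Section II-B that achieves $(J,D)$ satisfies*
$$J\ge \Lambda+2\sqrt{\kappa\Lambda}-3\ln(1+\Lambda)-C\quad\text{in case (M)},$$
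$$J\ge \mu\Lambda-C(1+\Lambda^{2/3})\quad\text{in case (A)}.$$

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $n\ge1$ and $D\ge L^4/\epsilon$, the scheme of Section II-A achieves $(J,D)$ with*
$$J= \Lambda+2\sqrt{\kappa\Lambda}+C\ln L\quad\text{in case (M)},$$
$$J= \mu\Lambda+C\ln L\quad\text{in case (A)}.$$

The bounds agree to first order when $\Lambda\gg\ln L$. In case (M) they agree to second order when $\Lambda\gg(\ln L)^2$. Some restriction on $D$ is needed in Theorem 2, since a single cell in case (M) cannot beat the M/M/1 delay $1/\epsilon$.

**Corollary 1.** *In case (M), put $J_c=L+2\sqrt{\kappa L}$. There is a constant $C$ such that the following hold for small $\epsilon$ and every $n$.*

1. *If $J\le J_c-C\ln L$, every protocol achieving $(J,D)$ has $D\ge L^{-C}\,n\,e^{-J+2\sqrt{\kappa J}}$.*
2. *If $J\ge C\ln L$, the delay $D=\max\{L^4/\epsilon,\;L^{C}n\,e^{-J+2\sqrt{\kappa J}}\}$ is achievable.*
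3. *If $J\ge J_c+C\ln L$, the delay $D=L^4/\epsilon$ is achievable.*

*Proof.* In part 1, Theorem 1 excludes $\Lambda=L$, so $n/D\le e^\Lambda$. It also gives $(\sqrt\Lambda+\sqrt\kappa)^2\le J+O(\ln L)$, and hence $\Lambda\le J-2\sqrt{\kappa J}+O(\ln L)$. In part 2 we have $\Lambda\le 1+(J-2\sqrt{\kappa J}-C\ln L)_+$, and in part 3 we have $\Lambda\le L$. In both, the energy in Theorem 2 is at most $J$ if $C$ is large. ∎

**Remark 1.** The scheme of [5], with fixed parameters and dummy packets, has delay at least $n/2$ for every value of its tradeoff parameter. Indeed, the access instants of link $i$ are independent of its arrivals. If they have rate $\nu_i$, a packet waits at least $1/(2\nu_i)$ on average for the next one, and $\sum_i\nu_i\le1$ within a cell.

**Remark 2.** The formula in case (M) has a direct explanation. During a window of length $\kappa$, about $J$ links are available to replace a given transmitter. With probability about $\exp(-(\sqrt J-\sqrt\kappa)^2)$, unusually few of them appear and their packets are unusually short, so capacity is lost. This probability cannot be much larger than $e^{-\Lambda}$.

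The rest of this section proves Theorem 1. We first show that almost all packets come from links that the history does not identify as backlogged. We then treat the two cases separately.

### B. What the Channel Reveals

By enlarging $C$, we may assume that $\Lambda$ exceeds any given constant. Then
$$\epsilon\le e^{-\Lambda},\qquad 1/n\le D/n\le 2e^{-\Lambda}.\tag{1}$$

The expected number of packets in a cell grows at rate at most one and has a bounded time average. It is therefore $o(T)$ at time $T$. Consequently, the expected number of data starts per unit time in cell $v$, and the expected fraction of time it sends data, both converge to $\lambda_v$.

Since $\gamma$ is a positive boundary point, there is a vector $w\ge0$ with $w\cdot\gamma=1$ and $w\cdot x\le1$ for all independent sets $x$. Let $U=\{v:w_v>0\}$ and $\lambda_U=\sum_{v\in U}\lambda_v$. Let $X(t)$ be the set of cells of $U$ that are sending data.

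Call the state *full* if $\sum_{v\in X(t)}w_v=1$. This sum takes finitely many values, all at most one, and averages to $1-\epsilon$. Hence
$$\text{the long-run mean of }\mathbf 1\{\text{not full}\}\text{ is at most }C\epsilon.\tag{2}$$
Call $v\in U$ *free* if $N[v]\cap X(t)=\emptyset$. If some cell is free, the state is not full, because that cell could be added to $X(t)$.

For the analysis only, we let links make *reports*. A report reveals all arrival times of the link so far. Let $r_i$ be the time of the latest report of link $i$. The link is *hidden* if it had no waiting packet just after that report. The *null copy* of a hidden link is its decision rule, run on the actual record but with its arrivals after $r_i$ deleted. There are three kinds of report.

- A link reports whenever it starts a frame.
- All links report at time $0$ and on a grid of spacing $b=n/(2\Lambda)$, whose offset is uniform and independent of everything else.
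- A hidden link makes a *virtual* report if its null copy is due to start a frame and the link itself does not. Such a frame would be a control frame.

After a virtual report the link has a waiting packet, so there are no more virtual reports than arrivals.

An *event* is a report, a frame end, or any deterministic time that we choose to prescribe. A prescribed time is processed last at its instant. The *history* consists of the seed, the grid, the record and the reports so far.

**Lemma 1.** *Condition on the history just after an event at time $\sigma$. The arrival processes of the links are independent. If link $i$ is hidden and $s\ge\sigma$, then it has no arrival in $(r_i,s]$ with probability at least $e^{-(s-r_i)/n}$.*

*Proof.* We prove a stronger statement by induction over events. The processes are independent, and the arrivals of link $i$ after $r_i$ are Poisson, conditioned on a set $\mathcal C_i$ of paths that is determined by arrivals in $(r_i,\sigma]$. For a hidden link, $\mathcal C_i$ contains all paths with no such arrival. This holds at time $0$.

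Given the history, let the *key* of a link be the time and priority of its next report if no other event intervenes. The key is a non-anticipative function of that link's arrivals alone. The next frame end is conditionally independent of all arrivals. The next event is the earliest among the keys, the frame ends, and the grid and prescribed times.

Now condition on that event. A reporting link has its past revealed, and its future arrivals are unconditioned Poisson. Every other link acquires only the condition that its own key comes later. So independence is preserved.

If a hidden link does not report, then its null copy was not due to start a frame. Paths with no new arrivals behave like the null copy, so they satisfy the new condition. This completes the induction. The probability bound follows because $\lambda_v\le1$, and conditioning on a superset of an event cannot decrease its probability. ∎

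Fix a window length $a$, equal to $\kappa$ in case (M) and to $1/\Lambda$ in case (A). Just after an event at time $\sigma$, call link $i$ a *candidate* if it is hidden, has an arrival in $(r_i,\sigma+a]$, and is awake at some time in $[\sigma,\sigma+a]$.

A sleeping link cannot react to the channel before it wakes. So candidacy depends only on the history and on the link's own arrivals. By Lemma 1 and (1), the candidate indicators are conditionally independent, each with mean at most $(b+a)/n\le1/\Lambda$.

Let $Y$ count the candidates in a set of cells determined by the history, and let $M$ be its conditional mean. A Bernoulli variable of mean $p$ is stochastically dominated by a Poisson variable of mean $p/(1-p)$. Hence, given the history,
$$Y\text{ is stochastically dominated by a Poisson variable of mean }\frac{M}{1-1/\Lambda}.\tag{3}$$

Call a data start in $U$ *regular* if its link was hidden and that link's previous report was more than $a$ time units earlier. Otherwise call it *irregular*. The definitions give the following fact:
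$$\begin{gathered}\text{regular starts after the event and by time }\sigma+a\\ \text{are made by distinct candidates.}\end{gathered}\tag{4}$$

**Lemma 2.** *Irregular starts have rate at most $C\Lambda e^{-\Lambda}$.*

*Proof.* All counts refer to cells of $U$. A cell that sends a control frame is free throughout that frame. By (2) and Wald's identity, applied to durations truncated at $1$, control frames have rate $O(\epsilon)$.

Next, condition on the history after any event, and consider a hidden link whose null copy plans a frame. Let $q$ be the probability that no other link's key, frame end, grid time or prescribed time precedes this plan. The next event is a virtual report of this link with probability at most $q$. By Lemma 1, it is a control frame of this link with probability at least $qe^{-b/n}\ge q/2$. Summing over events and links shows that virtual reports also have rate $O(\epsilon)$.

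Charge each irregular start to the previous report of its link. No report is charged twice, and there are four possibilities.

1. It was a grid report that left a waiting packet. Since the offset is uniform, these have rate at most $\lambda_UD/b=O(\Lambda D/n)$.
2. It was a data start that left a waiting packet. These are no more numerous than arrivals that find a packet waiting at their own link. Such arrivals have rate at most $\sum_v(\lambda_v/n)\lambda_vD=O(D/n)$.
3. It was a control frame or a virtual report. These have rate $O(\epsilon)$.
4. It left no waiting packet, and the link had an arrival within the next $a$ time units. This has probability at most $a/n$ per report. Reports have rate $O(n/b+1)=O(\Lambda)$, so the contribution is $O(\Lambda/n)$.

The lemma follows from (1). ∎

### C. Proof of Theorem 1 for Memoryless Holding Times

We may assume $J\le2\Lambda$, since otherwise the bound holds. Prescribe a time $t$ and condition on the history at $t$. For $u\in X(t)$, let
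$$P_u=\{v\in U:\ N[v]\cap X(t)=\{u\}\}.$$
These sets are disjoint. Let $Y_u$ count the candidates in $P_u$, and let $M_u$ be its conditional mean.

***Step 1: Some transmitter often has few replacements.*** Each candidate is awake at $t$ or wakes during $(t,t+\kappa]$. The window length equals the price of a wake-up, so $\sum_uY_u$ has long-run mean at most $J\lambda_U$. Also,
$$\mathbb P(\exists u\in X(t):M_u\le J+1)\ge\frac1K\Big(\mathbb E|X(t)|-\frac{\mathbb E\sum_uY_u}{J+1}\Big),$$
and the time average of $\mathbb E|X(t)|$ tends to $\lambda_U$.

Call $t$ *thin* if the state is full and some $u\in X(t)$ has $M_u\le J+1$. By (1) and (2), the time average of $\mathbb P(t\text{ is thin})$ has lower limit at least
$$\frac{\lambda_U}{K(J+1)}-C\epsilon\ge\frac c\Lambda.\tag{5}$$

***Step 2: The replacements can run out.*** At a thin time, select the first such $u$. Put
$$m=J+4,\qquad y=\sqrt{\kappa m},\qquad k=\lfloor y\rfloor,\qquad\zeta=\frac{\kappa}{k+2}.$$
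Take the successive data durations in $U$ from one i.i.d. sequence, and consider three conditions:

- (i) $Y_u\le k$;
- (ii) the packets in progress in $X(t)\setminus\{u\}$ last beyond $t+\kappa$;
- (iii) the residual duration in cell $u$, plus the next $k$ terms of the sequence, is at most $\kappa-\zeta$.

Given the history and all arrivals, the residual durations and the unused terms are independent exponentials. The three conditions are therefore independent given the history.

We have $(J+1)/(1-1/\Lambda)\le m$, so by (3), condition (i) has probability at least $e^{-m}m^k/k!$. Condition (ii) has probability at least $e^{-K\kappa}$. Condition (iii) has probability at least
$$e^{-\kappa}\frac{(\kappa-\zeta)^{k+1}}{(k+1)!}\ge e^{-\kappa-1}\frac{\kappa^{k+1}}{(k+1)!}.$$
Stirling's formula gives $y^k/k!\ge ce^y/\sqrt{y+1}$. So all three hold with probability at least
$$\frac{c\,e^{-m}}{k+1}\Big(\frac{y^k}{k!}\Big)^2\ge\frac c\Lambda\,e^{-m+2y}.\tag{6}$$

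***Step 3: Running out must be rare.*** Suppose that (i)–(iii) hold and that $(t,t+\kappa]$ contains no irregular start. No cell is free at $t$. Hence, by (ii), every cell of $U\setminus P_u$ is prevented from starting a frame throughout the window.

By (i) and (4), at most $k$ data packets start in $P_u$. By (iii), there is a total time of at least $\zeta$ in the window during which no cell of $P_u$ sends data. During that time the sending set is $X(t)\setminus\{u\}$, which is not full.

Thus (i)–(iii) force either an irregular start or $\zeta$ units of non-full time in the window. By Lemma 2, (2) and Markov's inequality, the probability of this has long-run mean at most
$$C\kappa\Lambda e^{-\Lambda}+C\kappa\epsilon/\zeta\le C\Lambda e^{-\Lambda}.$$
Comparing with the product of (5) and (6) gives
$$m-2\sqrt{\kappa m}\ge\Lambda-3\ln\Lambda-C.$$
In particular $\sqrt m\ge\sqrt\Lambda-C$. Substituting this back, with $m=J+4$, proves case (M). ∎

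### D. Proof of Theorem 1 for Announced Holding Times

Several packets may now end together, so we examine the handovers one at a time. Put
$$a=1/\Lambda,\qquad m=\Lambda-2\ln\Lambda,\qquad k=m-\Lambda^{2/3},$$
and assume $3a<s_0$. A *checkpoint* is the start or end of a data packet in $U$. An interval of length $a$ contains at most $2K$ checkpoints.

Just after a checkpoint at time $\sigma$, call $v\in U$ *nearly free* if all data packets in progress in $N[v]\cap U$ end by $\sigma+a$. This is determined by the history. For a free cell $u$, let $Y_u$ count the candidates in the nearly free cells of $N[u]$.

***Step 1: $Y_u$ is rarely small.*** Only nearly free cells of $U$ can start a packet by time $\sigma+a$. So if $Y_u=0$, then by (4) either an irregular start occurs in the window or $u$ stays free throughout it. Each instant belongs to the windows of at most $2K$ checkpoints. By Lemma 2 and (2), checkpoints at which some free $u$ has $Y_u=0$ have rate at most
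$$C(\Lambda e^{-\Lambda}+\epsilon/a)\le C\Lambda e^{-\Lambda}.$$

If the conditional mean of $Y_u$ is at most $m$, then (3) gives $\mathbb P(Y_u=0)\ge e^{-m-2}$. If it exceeds $m$, the Chernoff bound gives $\mathbb P(Y_u\le k)\le e^{-(m-k)^2/(2m)}$. In both cases, given the history,
$$\mathbb P(Y_u\le k)\le e^{m+2}\,\mathbb P(Y_u=0)+e^{-\Lambda^{1/3}/2}.$$
Checkpoints have rate at most $2K$. Summing over them shows that those at which some free $u$ has $Y_u\le k$ have rate $O(1/\Lambda)$.

***Step 2: Most starts have many listeners.*** Consider a data start in $u\in U$, and let $\sigma$ be the time of the preceding checkpoint. Cell $u$ is free from that checkpoint until the start. Call the start *good* if it occurs by $\sigma+a$ and $Y_u>k$ at that checkpoint.

By (2), starts later than $\sigma+a$ have rate $O(\epsilon/a)$. Together with Step 1, this shows that starts that are not good have rate $O(1/\Lambda)$.

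***Step 3: Each listener pays.*** Take a good start of duration $S$. Every link counted by $Y_u$ has an awake period that meets $[\sigma,\sigma+a]$. If that period ends within $I=[\sigma,\sigma+S-2a]$, charge its wake-up cost. Otherwise charge its awake time within $I$, which is at least $S-3a$.

The cell of this link lies in $N[u]$. It therefore cannot be nearly free at a later checkpoint before time $\sigma+S-a$. So the intervals $I$ used for one link are disjoint, and no energy is charged twice.

Each good start thus accounts for at least $k(\min(S,\kappa)-3a)$ units of energy. Sum this quantity over all starts using Wald's identity, and subtract at most $k\kappa$ for each start that is not good. We obtain
$$J\lambda_U\ge k\big(\lambda_U(\mu-3a)-C/\Lambda\big).$$
Hence $J\ge\mu\Lambda-C\Lambda^{2/3}$. ∎

## IV. Implementation Considerations

### A. Parameter Assignment

Theorem 2 uses
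$$F=\frac{L^2}{\epsilon},\qquad \eta=\frac{\epsilon}{L^3},\qquad \Delta=\min\Big\{\frac L\epsilon,\;L^6\Big(1+\frac nD\Big)\Big\},\qquad \tau=\frac{\ln(4\beta\Delta)}{\beta},$$
where
$$\beta=3+\sqrt{\Lambda/\kappa}\ \text{ in case (M)},\qquad \beta=(\ln L)/s_0\ \text{ in case (A)}.$$
We take $h=0$ if $\Delta=L/\epsilon$, and $h=L^2$ otherwise.

The reserves are what converts delay into energy savings. A small fraction of the packets waits for a long time, so that one known link almost certainly has data. The ticket holders may then run out more often without any loss of throughput.

### B. Synchronization

Phases and duty periods use a common clock, and the phase lengths are computed from $\gamma$. Neither is needed for a single cell with $D\le\epsilon n$. In that case $h=0$, and the proof in the Appendix applies with the cell permanently open. The scheme then uses only local timers, and links need no identifiers.

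### C. Contention Resolution

Oldest-ticket priority corresponds to a back-off timer that decreases with the age of the ticket. Our model makes such timers arbitrarily short, and we do not prove Theorem 2 for a positive sensing delay.

The constants in Theorem 1 depend on the law of the control frame durations. A protocol that sends a short reservation for every packet may therefore use little energy at a fixed load. It gives up a fixed fraction of the capacity to do so.

## V. Conclusion

For idealized CSMA on any fixed conflict graph of cells, we have determined the asymptotic energy per packet needed at load $1-\epsilon$ and mean delay $D\ge L^4/\epsilon$. It is governed by the single quantity $\ln\min\{1/\epsilon,1+n/D\}$. The conflict graph affects only the error terms, and so does the option of sending messages over the shared channel. It remains open whether the same law can be attained on general graphs without a clock or knowledge of the traffic, and how it changes in the presence of collisions.

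## Appendix: Proof of Theorem 2

Fix a cell $v$, and put
$$\phi=\mathbb Ee^{-\beta S},\qquad g=\frac{\beta}{1-\phi},\qquad B_0=\frac g\eta,\qquad\delta=\frac\epsilon L.$$
For small $\epsilon$, uniformly in $n$ and $D$,
$$\phi\le\tfrac14,\quad 1\le g\le C\sqrt L,\quad \tau\le L,\quad L^6\le\Delta\le F,\quad \beta\tau\le\Lambda+C\ln L.\tag{7}$$
In particular $hn/\lambda_v\le n\Delta$, so the collection intervals of one link's reserves are disjoint. Dozing does not change any transmission time, so we ignore it until we count energy.

The proof has three parts. We show that a large backlog leaves little idle time, deduce that the backlog rarely exceeds $B_0$ by much, and then count delay and energy.

### Part 1: Idle time

All tickets expire within the phase in which they are issued. During a phase that contains $v$, no neighbor of $v$ starts a packet. Neighbors can therefore block $v$ only through packets that were in progress when the phase began.

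Say that an ordinary packet is *admitted* when it issues the ticket with which it will be sent. A packet sent from a reserve is admitted when it starts. Let $B(t)$ be the number of ordinary packets of the cell that are not yet admitted.

Packets are sent in order of admission. In this part we may therefore draw each duration, and reveal it to the analysis, at admission. While the cell is open, let $V(t)$ be the time until its admitted packets and all packets in progress in $N[v]$ have finished.

Because the oldest ticket goes first, a new ticket admits an unadmitted packet exactly when $V\le\tau$. So $V$ decreases at unit speed while positive. When $V\le\tau$, it also jumps at rate $\eta B$ by an independent copy of $S$.

Let $W_j$ be the time in duty period $j$ during which the cell is open and $V=0$. We count this time only up to the first instant of the period at which $B<B_0$. Let $\mathcal F_{j-1}$ describe everything before period $j$, except arrivals to the reserves of periods $j,j+1,\dots$. Those arrivals have not yet affected any transmission.

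**Lemma 3.** *For all but finitely many $j$, $\ \mathbb E[W_j^2\mid\mathcal F_{j-1}]\le Ce^{-h/3}$.*

*Proof.* Except in finitely many initial periods, the reserve size $H$ is Poisson with mean $h$ and independent of $\mathcal F_{j-1}$. Condition on both, and stop the process when $B<B_0$. Until then, $\eta B\ge g$.

The open time of the period consists of at most $2K+2$ intervals. In one such interval, a *call* is an instant at which $V$ reaches zero, or the first instant if $V$ is already zero there. After a call, the next transmission restarts $V$ from a fresh copy of $S$.

When $0<V\le\tau$, the drift of $e^{-\beta V}$ is
$$\big(\beta-\eta B(1-\phi)\big)e^{-\beta V}\le0.$$
When $V>\tau$, the drift is at most $\beta e^{-\beta\tau}=1/(4\Delta)$. By optional stopping, the conditional probability of another call in the interval is at most $\phi+1/4\le1/2$.

The number of calls in each interval is thus conditionally dominated by a geometric variable with mass $2^{-k}$ at $k\ge1$. The total number $Z$ of calls in the period satisfies
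$$\mathbb E[(3/2)^Z\mid\mathcal F_{j-1},H]\le3^{2K+2}.$$
Since $\mathbb E(2/3)^H=e^{-h/3}$, Markov's inequality gives
$$\mathbb P(Z\ge H+k\mid\mathcal F_{j-1})\le C(2/3)^ke^{-h/3}.$$

The first $H$ calls are answered from the reserve and cause no idle time. Each later call causes idle time that is conditionally dominated by an exponential variable of rate $g\ge1$. By Minkowski's inequality,
$$\mathbb E[W_j^2\mid\mathcal F_{j-1}]^{1/2}\le\sum_{k\ge1}\big(2\,\mathbb P(Z\ge H+k\mid\mathcal F_{j-1})\big)^{1/2}\le Ce^{-h/6}.\qquad∎$$

### Part 2: Backlog

Write $Z(s,t]=Z(t)-Z(s)$. Call a process $Z$ *negligible* if, for some constant $C$, the process
$$Z^*(t)=\sup_{0\le s\le t}\big\{Z(s,t]-C\delta(t-s)\big\}$$
has long-run mean at most $CF$. A sum of boundedly many negligible processes is negligible, even if they are adapted to different filtrations.

**Lemma 4.** *The following processes are negligible.*

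*(a) A right-continuous martingale $Z$ with $Z(0)=0$ and $\mathbb EZ(t)^2\le C(t+1)$.*

*(b) A process that increases by $\xi_j\in[0,F]$ at deterministic times spaced $\ell\in[1,F]$ apart, where $(\xi_j)$ is adapted to a filtration $(\mathcal H_j)$ and, for all but finitely many $j$,*
$$\mathbb E[\xi_j^2\mid\mathcal H_{j-1}]\le C\min\{1,\delta\ell\}^2.$$

*Proof.* Part (a) is Kingman's argument. On a grid of mesh $d$, the supremum with drift $\delta$ satisfies
$$Y_{k+1}=\big(Y_k+Z(kd,(k+1)d]-\delta d\big)_+ .$$
Square, take expectations and sum over $k$. Letting $d\to0$, Fatou's lemma gives $2\delta\int_0^T\mathbb EZ^*(t)\,dt\le C(T+1)$. Finally, $1/\delta\le F$.

For (b), the exceptional jumps contribute a supremum that vanishes for large $t$. The conditional means of the other jumps in $(s,t]$ sum to at most $C\delta(t-s+\ell)$. What remains is a martingale covered by (a). ∎

**Lemma 5.** *The long-run mean of $(B-B_0)_+$ is at most $CF$.*

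*Proof.* We need three estimates.

*Input.* Say that a packet is *released* at the start of its duty period if it is reserved, and on arrival otherwise. Let $A(t)$ count the releases, with $A(t)=0$ for $t\le0$.

The process $A$ has independent Poisson increments and $\mathbb EA(t)\le t$. So $Z_1=A-\mathbb EA$ is negligible by Lemma 4(a). In each interval of length $\Delta$, on average $h$ packets enter reserves and at most $h$ are released from them. Hence
$$A(s,t]\le\lambda_v(t-s)+h+Z_1(s,t].\tag{8}$$

*Starts.* Let $R(t)$ count the packets that the cell has started, and let $T_v(t)$ be its total transmission time. Use the filtration in which durations are observed only as they elapse. Let $Z_2(t)$ be the sum, over the packets started by time $t$, of the conditional expectation of the duration minus one.

This is a martingale with $\mathbb EZ_2(t)^2\le\operatorname{Var}(S)\,\mathbb ER(t)\le Ct$, so it is negligible. It differs from $T_v-R$ by the expected residual duration of the current packet, which is bounded in both cases. Hence
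$$R(s,t]\ge T_v(s,t]-C-Z_2(s,t].\tag{9}$$

*Transmission time.* Since $\tau/F\le\delta$, the cell is open for at least $(\gamma_v-C\delta)(t-s)-F$ time units in $(s,t]$. While open, it is transmitting, or blocked by a neighbor, or has $V=0$.

The blocked time in a phase is at most the sum of $K$ residual durations. In the filtration just used, its conditional second moment is bounded. Credit this time at the end of the phase, and apply Lemma 4(b) with $\ell=F$ to each phase of the cycle.

Likewise, credit $W_j$ at the end of period $j$. If $h=0$ then $\delta\Delta=1$, and if $h=L^2$ then $e^{-h/3}\le\delta^2$. So Lemmas 3 and 4(b) apply with $\ell=\Delta$.

The sum $Z_3$ of all these credits is therefore negligible. Incomplete phases and periods account for at most $CF$ time units. Whenever $B\ge B_0$ throughout $(s,t]$, we obtain
$$T_v(s,t]\ge(\gamma_v-C\delta)(t-s)-CF-Z_3(s,t].\tag{10}$$

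Now suppose that $B(t)\ge B_0$. Since $B(0)=0$, we can choose $s<t$ such that $B(s)<B_0$ and $B\ge B_0$ throughout $(s',t]$, where $s'=\min\{t,s+\tau+1\}$.

Every packet that starts in $(s',t]$ was admitted in $(s,t]$. The reserve on duty at time $s$ was released in $(s-\Delta,s]$. Consequently,
$$B(t)\le B_0+A(s-\Delta,t]-R(s',t].$$
Substituting (8)–(10) gives
$$B(t)\le B_0+CF-(\epsilon\gamma_v-C\delta)(t-s)+Z_1^*(t)+Z_2^*(t)+Z_3^*(t).$$
For small $\epsilon$ we have $\epsilon\gamma_v\ge C\delta$, so the term in $t-s$ can be dropped. Taking long-run means proves the lemma. ∎

### Part 3: Delay and energy

*Delay.* An admitted packet waits at most $\tau$ before it starts. Packets enter reserves at rate $h/\Delta$, and each stays reserved for at most $hn/\lambda_v+\Delta$ time units. By Lemma 5 and (7), the long-run mean number of packets in the cell is at most
$$B_0+CF+\tau+1+\frac{h^2n}{\lambda_v\Delta}+h\le\frac{CL^{7/2}}{\epsilon}+\frac{CD}{L^2}.$$
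Here we used $\Delta\ge L^6n/D$ when $h>0$. Since $D\ge L^4/\epsilon$, the right side is at most $\lambda_vD$ for small $\epsilon$.

*Energy.* The cell is open for a fraction of time at most $\gamma_v$. The waiting ordinary packets are those counted by $B$, together with admitted ones, whose number has long-run mean at most $\tau$. Tickets are therefore issued at rate at most
$$\gamma_v\eta B_0+\eta(CF+\tau)\le\gamma_vg+C/L.\tag{11}$$
Transmissions and duty periods cost $O(1)$ per packet. When several rules keep the same link awake, its cost is at most the sum of their separate costs.

In case (M), a ticket costs at most $\kappa+\tau$, and $g=1+\beta$. By (7) and (11), the energy per packet is at most
$$\frac{(1+\beta)(\kappa+\tau)}{1-\epsilon}+C\le\Lambda+\kappa\beta+\frac\Lambda\beta+C\ln L\le\Lambda+2\sqrt{\kappa\Lambda}+C\ln L.$$

In case (A), a ticket pays for one wake-up and for at most $s_1$ time units of listening until the first handover. It then pays at most $\min(S,\kappa)$ for each packet that starts in the cell within $\tau$ of its issue.

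The durations of those packets sum to at most $\tau+s_1$. Drawing durations at start times again, Wald's identity shows that their expected number is at most $\tau+s_1$. A second application bounds their expected total charge by $\mu(\tau+s_1)$. A ticket therefore costs at most $\mu\tau+C$ in expectation.

Since $\phi\le e^{-\beta s_0}=1/L$, the energy per packet is at most
$$\frac{\beta(\mu\tau+C)}{(1-\phi)(1-\epsilon)}+C\le\mu\Lambda+C\ln L.$$
This proves Theorem 2. ∎
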